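\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{mdframed}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\tool}{\ensuremath{\mathit{Proo}\varphi}\xspace}
\newcommand{\capsum}{\bar{S}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}\ }

\title{\texorpdfstring{\tool}{Proofee} with Fixed Capacities:
A Short Proof of Incentive Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Markets for zero-knowledge proofs (ZKPs) match users who need proofs with provers
who generate them in batches. Wang, Zhou, Yaish, Zhang, Fisch and Livshits designed
the double auction \tool for such markets. Their main theorem says that it is
budget-balanced and that, with prover capacities held fixed, truthful fees and costs
are dominant strategies. Their incentive proof has eight cases.

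We give one short argument that covers users and provers together. A truthful
participant receives its best outcome among those from which the mechanism chooses,
and any outcome in which a lie earns positive utility is still among those choices
once the lie is corrected. The argument uses no outside result. Like the original
proof, it assumes that changing one bid does not reorder the other bidders. We then
weaken this assumption: it is enough that ties among provers are broken without
regard to user bids.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A user who needs a zero-knowledge proof (ZKP) can pay a specialized prover to compute
it. A market for this service has to decide who trades and at what prices, although
it knows neither what the proofs are worth nor what they cost. Wang et
al.~\cite{wang2024} address this problem with a double auction called \tool, and prove
that it runs no deficit and elicits both quantities truthfully.

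The auction takes a few lines to state, but its incentive analysis takes several
pages. The difficulty is that a changed bid can move the point at which the market
clears. If the bid belongs to a prover, it can also change the cumulative capacities
that determine which costs are compared with which fees. The proof
in~\cite{wang2024} starts from the truthful bid and follows these effects through
four cases for users and four for provers.

\parhead{This work}
We start from the misreport and correct it. If the misreport earns positive utility,
the correction only rearranges the participants who were selected, so the mechanism
is still able to choose the same outcome. Whatever it chooses in the end is at least
as good for a truthful participant. There is no need to ask whether the misreport was
too high or too low, whether the truthful bid would have won, or where the market
clears afterwards.

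\subsection{The Core Mechanism of \texorpdfstring{\tool}{Proofee}}
\label{sec:mechanism}

Each of $n$ users bids a fee for one task. Each of $N$ provers has a capacity and
bids a cost per task. We state the mechanism of~\cite{wang2024} in terms of its
candidate outcomes, which we call \emph{cuts}.

\medskip
\begin{mdframed}[linewidth=1pt,frametitle={The Core Mechanism, Stated with Cuts},
frametitlealignment=\centering]
\begin{itemize}
\item List the users by fee, $f_1\ge\dots\ge f_n$, and the provers by cost,
$p_1\le\dots\le p_N$. Write $\capsum_k$ for the total capacity of the first $k$
provers, with $\capsum_0=0$.
\item \emph{Cut $k$} exists whenever $0\le k<N$ and $\capsum_k<n$. Its
\emph{insiders} are the first $k$ provers and the first $\capsum_k$ users. Its
\emph{price setters} are the next prover and the next user, whose bids are
\[
P_k:=p_{k+1}\qquad\text{and}\qquad F_k:=f_{\capsum_k+1}.
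\]
The cut is \emph{feasible} if $P_k\le F_k$.
\item Execute the feasible cut with the largest $k$. Each inside user is served and
pays $F_k$. Each inside prover works at full capacity and receives $P_k$ per task.
Nobody else trades or pays. If no cut is feasible, there is no trade.
\end{itemize}
\end{mdframed}
\medskip

The index of the executed cut is the number called $\ell$ in~\cite{wang2024}. We have
only made explicit that a cut needs both price setters, and what happens when no cut
is feasible. The following example shows the idea of the proof.

\begin{example}
Let the fees be $(9,8,7,6,5,2)$, and let provers $A,B,C,D$ have (capacity, cost)
pairs $(2,1),(1,2),(2,4),(1,7)$. If $A$ misreports its cost as $3$, the prover list is
$B,A,C,D$. Cut $2$ is executed, with $\capsum_2=3$, $P_2=4$ and $F_2=6$. Correcting
the bid turns the list into $A,B,C,D$. This changes $\capsum_1$, $P_1$ and $F_1$, but
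it leaves cut $2$ as it was. The reason is that $A$ was making a profit at the price
set by $C$, so its true cost also places it ahead of $C$.
\end{example}

\subsection{The Result}

Call a tie-breaking rule \emph{consistent} if changing one participant's fee or cost
never changes the relative order of the others in either list. Breaking ties by a
fixed order of identities is an example. Wang et al.\ name no rule, but their proofs
use this property when they track ranks. The following is their main
theorem~\cite[Propositions~1--3]{wang2024}.

\begin{theorem}[Wang et al.]
\label{thm:main}
Fix any capacities and any consistent tie-breaking rule. Then \tool is
budget-balanced, bidding its true value is a dominant strategy for every user, and
bidding its true cost is a dominant strategy for every prover.
\end{theorem}

Section~\ref{sec:core} contains the whole proof. Section~\ref{sec:extensions}, which
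the theorem does not need, applies the same argument to other tie-breaking rules and
to coalitions without side payments.

\section{Related Work}
\label{sec:related}

\parhead{ZKP markets}
The model, the mechanism and Theorem~\ref{thm:main} are due to Wang et
al.~\cite{wang2024}, whose proof is the only earlier one that we know of. They also
study capacity misreports, Sybil attacks and collusion for joint profit, which we do
not treat. More recent work motivated by proof generation includes the procurement
models of Bahrani et al.~\cite{bahrani2026} and Garimidi et al.~\cite{garimidi2026}.

\parhead{Double auctions}
With unit capacities, \tool is the trade reduction auction, the variant of McAfee's
mechanism~\cite{mcafee1992} that always gives up the last efficient trade (see
also~\cite{babaioff2004}). There are two standard ways to prove that such auctions
are truthful. One shows that the allocation is monotone and that the payments are
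threshold bids, and applies Myerson's characterization~\cite{myerson1981}. The other
implements the auction with price clocks. This goes back to McAfee's oral auction,
and was developed into a theory of deferred-acceptance auctions by Milgrom and
Segal~\cite{milgrom2020} and, for two-sided markets, by D\"utting et
al.~\cite{duetting2017}. Gonen and Segal-Halevi~\cite{gonen2020} use both methods in
multi-sided markets. Table~\ref{tab:routes} lists what each method would require for
\tool. Our argument can be read as a static counterpart of the clock method, since
scanning the cuts from the largest downwards resembles running a clock. It does not
require us to define that process or to prove it equivalent to the auction.

\begin{table}[tb]
\centering\footnotesize
\caption{Routes to incentive compatibility. The middle rows are general methods that,
to our knowledge, have not been written out for \tool.}
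\label{tab:routes}
\begin{tabular}{@{}p{0.24\textwidth}p{0.72\textwidth}@{}}
\toprule
\textbf{Route} & \textbf{What has to be done}\\
\midrule
Wang et al.~\cite{wang2024} & Track ranks and the clearing index through eight
cases.\\[2pt]
Threshold bids & On each side, prove monotonicity and identify the thresholds with the
prices. Then apply the characterization.\\[2pt]
Price clocks & Define a clock auction and show that it has the same winners and
prices. Then apply the truthfulness of clock auctions.\\[2pt]
This paper & Observe that larger cuts are better for a truthful bidder, and that one
cut survives one correction.\\
\bottomrule
\end{tabular}
\end{table}

\parhead{Cost sharing}
The mechanisms of Moulin and Shenker~\cite{moulin2001} serve the largest set of agents
who accept their prices, where prices improve as the set grows. The first step of our
proof borrows this idea. The observation that only deviations with positive utility
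matter is also standard. Our contribution is to combine these ideas into a direct
proof for \tool.

\section{Model}
\label{sec:model}

\subsection{ZKP Market}

\parhead{Roles and strategies}
We use the single-round model of~\cite{wang2024}, with a trusted auctioneer. A
\emph{participant} is a user or a prover. Its \emph{bid} is its reported fee or unit
cost, which it may choose freely. Capacities are arbitrary positive integers and stay
fixed when bids change. The original theorem has the same restriction, which is
necessary because a prover can gain by understating its
capacity~\cite[Example~2]{wang2024}.

\parhead{Utilities}
A user with true value $v$ who is served at price $F$ has utility $v-F$. A prover with
capacity $s$ and true unit cost $c$ who works at price $P$ has utility $s(P-c)$. A
participant who does not trade has utility zero. The \emph{truthful} bid is $v$ for a
user and $c$ for a prover.

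\subsection{Desiderata}

\begin{definition}[Budget Balance (BB)]
A mechanism is BB if, for all bids, the provers receive in total no more than the
users pay.
\end{definition}

\begin{definition}[User and Prover Incentive Compatibility]
A mechanism is dominant strategy incentive compatible for users (UDSIC) if the
truthful bid maximizes each user's utility, whatever the other participants bid. It
is PDSIC if the same holds for each prover's cost bid.
\end{definition}

\section{Analysis of the Core Mechanism}
\label{sec:core}

Propositions~\ref{prop:bb} and~\ref{prop:ic} together give Theorem~\ref{thm:main}.

\parhead{Budget balance}
As in~\cite{wang2024}, this is immediate from feasibility.

\begin{proposition}
\label{prop:bb}
Under every tie-breaking rule, \tool is BB.
\end{proposition}
\begin{proof}
Executing a feasible cut $k$ leaves the auctioneer with $\capsum_k(F_k-P_k)\ge0$.
Without trade, there are no payments.\qed
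\end{proof}

\parhead{User and prover incentive compatibility}
One argument serves both sides.

\begin{proposition}
\label{prop:ic}
With fixed capacities and consistent tie-breaking, \tool is UDSIC and PDSIC.
\end{proposition}
\begin{proof}
Fix a participant $a$ and arbitrary bids for everyone else. Cut $k$ gives $a$ utility
zero unless $a$ is an insider, in which case it gives
\begin{equation}
\label{eq:utility}
v-F_k\quad\text{(for a user)},\qquad\qquad s(P_k-c)\quad\text{(for a prover)}.
\end{equation}

\textbf{Step 1: The truthful bid obtains the best feasible cut.}
Suppose that $a$ bids truthfully. An insider is ahead of the price setter in its
list, so every cut gives $a$ nonnegative utility. As $k$ grows, insiders stay inside,
$F_k$ does not rise and $P_k$ does not fall, so this utility is nondecreasing in $k$.
The mechanism therefore gives $a$ at least zero, and at least as much as any feasible
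cut would.

\smallskip
\textbf{Step 2: A profitable cut survives the truthful bid.}
By Step~1, only a bid that earns positive utility could beat the truthful one. Take
such a bid, and let $k$ be the executed cut. Then $a$ is an insider, so it is ahead
of the price setter in its list. Now replace its bid by the truthful one. Since
\eqref{eq:utility} was positive, $a$ is still ahead of that price setter, and by
consistency the other participants keep their order. The replacement thus only
permutes the insiders of cut $k$, which changes neither $\capsum_k$ nor the two price
setters. So cut $k$ is still feasible and gives $a$ the same utility. By Step~1, the
truthful bid earns at least that much.\qed
\end{proof}

\section{Ties and Coalitions}
\label{sec:extensions}

\subsection{Other Tie-Breaking Rules}

Because~\cite{wang2024} leaves ties unspecified, one may ask whether
Theorem~\ref{thm:main} holds for every rule. It does not.

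\begin{example}
\label{eg:ties}
Take three users with values $3,2,1$, and two provers with cost $0$ and capacities $1$
and $2$. Suppose that the larger prover is listed first exactly when some fee exceeds
$3$. Under truthful bids, the first user is served and pays $2$. By bidding $4$, it is
served and pays $1$.
\end{example}

In this example a user's bid reorders the provers. That is the only obstacle.

\begin{proposition}
\label{prop:ties}
With fixed capacities, \tool is PDSIC under every tie-breaking rule. It is UDSIC under
every rule for which the order of the provers does not depend on user bids.
\end{proposition}
\begin{proof}
Step~1 concerns a single bid profile, so it holds for every rule. Let a bid earn $a$
positive utility, and let the executed cut have index $k$, with $S$ inside users and
prices $P\le F$. It suffices to find a feasible cut that gives $a$ the same utility
after its bid is replaced by the truthful one.

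If $a$ is a user, the prover list is unchanged. One of the first $S$ fees has been
replaced by $v>F$, so the fee in position $S+1$ is still $F$, and $a$ is ahead of that
position. Cut $k$ is therefore as required.

If $a$ is a prover, let $m$ be the number of provers who bid strictly less than $P$
after the replacement. They include $a$, and all of them were insiders of the
executed cut, so now $\capsum_m\le S<n$. The old price setter still bids $P$, so cut
$m$ exists and $P_m=P$. The sorted fees are unchanged, so $F_m\ge F\ge P$. Cut $m$ is
therefore as required.\qed
\end{proof}

\subsection{Coalitions without Side Payments}

Deferred-acceptance auctions are known to be weakly
group-strategyproof~\cite{milgrom2020,duetting2017}. For \tool, this property follows
by repeating Step~2.

\begin{proposition}
\label{prop:group}
Fix the capacities, a consistent tie-breaking rule, a nonempty coalition of users and
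provers, and the bids of everyone else. No choice of bids by the coalition gives every
member strictly more utility than it gets when all members bid truthfully.
\end{proposition}
\begin{proof}
Suppose that some choice does, and let $k$ be the executed cut. By Step~1, every member
has positive utility in this cut. Replace the members' bids by truthful ones, one at a
time. As in Step~2, each replacement only permutes the insiders of cut $k$, so the cut
stays feasible and gives every member the same utility as before. By Step~1, each
member earns at least this utility when all are truthful, a contradiction.\qed
\end{proof}

Proposition~\ref{prop:group} does not bound the \emph{sum} of the members' utilities,
so it does not give collusion resistance in the sense of~\cite{wang2024}.

\section{Conclusions and Future Work}
\label{sec:conclusions}

With fixed capacities and consistent tie-breaking, the incentive compatibility of \tool
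rests on two facts. A truthful participant weakly prefers larger cuts, and a cut does
not depend on the order of its insiders. Unequal capacities add no difficulty, because
the second fact needs only that a sum is unchanged when its terms are permuted.

\parhead{Future work}
The proof also shows where capacity misreports differ. Correcting an insider's
capacity changes $\capsum_k$, so the cut is not preserved and Step~2 fails. It would
be interesting to find a family of candidate outcomes that survives this correction
too, while retaining budget balance and good welfare.

\end{document}
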